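# Partition functions on minor-excluded graphs, with error charged only to violated edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study pair-wise Markov random fields (MRFs) with a fixed number of labels on $n$-vertex graphs that exclude a fixed minor. Node potentials and vertex degrees are arbitrary. Each edge potential is bounded by a weight $w_e$ and vanishes on a partial matching of the labels, for example on equal labels. An edge is *violated* when its two labels are not matched.

Decomposition algorithms approximate $\log Z$ with error $\varepsilon$ times the weight of all edges. We achieve error $\varepsilon$ times the expected weight of the violated edges, plus $1/n$. The algorithm is deterministic and takes time $n^{O(1/\varepsilon+1/\tau)}$ when all weights are at least $\tau$. For arbitrary weights it is randomized and takes time $n^{O(1/\varepsilon)}$.

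In particular, for ferromagnetic Potts models and Ising spin glasses on these graphs, with arbitrary fields and at every temperature, $Z$ can be computed up to a factor $1+\varepsilon$ in the couplings and a factor $e^{1/n}$.

## I. Introduction

Computing the partition function $Z$ of an MRF is the basic step in evaluating likelihoods. Jung and Shah [1] showed that on bounded-degree graphs excluding a minor, $\log Z$ can be approximated by deleting a random $\varepsilon$-fraction of the edges and solving the small components that remain. The error is $\varepsilon$ times the total strength of all interactions.

In image segmentation and in low-temperature physics, interactions are strong and nearly all of them are satisfied. An error proportional to all the edges can then exceed the entire free energy. In this paper we show that the error can be charged to the violated edges alone.

### A. Previous work

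Accurate algorithms for $Z$ need special potentials. Examples are planar Ising models without fields [2], ferromagnetic Ising models with consistent fields [3], models with strong spatial mixing [4], and lattice models with a convergent contour expansion [5]. In general, approximating $Z$ is hard even on planar graphs [6], [7].

For $\log Z$, the schemes of [1] and [6] have an error proportional to the size or total weight of the graph. The guarantee for the tree-reweighted bound in [8] also does not improve when few edges are violated.

Errors proportional to the violated weight have been studied at zero temperature. Potts energy has a 2-approximation on all graphs [9]. On planar graphs, multiway cut has an approximation scheme [10] and bisection has a bicriteria scheme [11]. These algorithms find one good assignment, whereas $Z$ requires accounting for every assignment without counting any twice.

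We use several known ideas:

- the decomposition of Klein, Plotkin and Rao [12], as in [1];
- guessing the few violated edges in a connected set, as in [13];
- doing so along a hierarchical decomposition of the dual graph, as in [14];
- charging at many scales in the manner of Arora's patching [15];
- building a tree decomposition from mutually adjacent connected sets [16] by Sperner's lemma [17];
- havens [18], and edge sampling [19].

### B. Contributions

Let $\mathcal E(x)$ be the energy of an assignment $x$, and let $W(x)$ be the total weight of the edges it violates. Put

$$Z(t)=\sum_x e^{-\mathcal E(x)-tW(x)},\qquad Z=Z(0).$$

For a fixed number of labels and a fixed excluded minor, we compute numbers satisfying

$$e^{-1/n}Z(\varepsilon)\le \hat Z_{\rm LB}\le Z\le \hat Z_{\rm UB}\le e^{1/n}Z(-\varepsilon).\tag{1}$$

Write $\langle\cdot\rangle$ for expectation under the MRF. By Jensen's inequality, (1) implies

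$$0\le\log Z-\log\hat Z_{\rm LB}\le\varepsilon\langle W\rangle+1/n.\tag{2}$$

The corresponding error in [1] is of order $\varepsilon\sum_e w_e$. We know of no earlier polynomial-time guarantee of the form (2), even for the Ising model with mixed couplings and fields on a square grid.

When the weights are bounded below, the algorithm is deterministic (Theorem 2). It then also returns a tractable distribution whose Kullback–Leibler divergence from the MRF obeys the bound in (2). For arbitrary weights it is randomized (Theorem 3).

The gain is for models with strong fields or couplings, in which $\langle W\rangle\ll\sum_ew_e$. When the two are comparable and degrees are bounded, the algorithm of [1] is as accurate and much faster.

The proof has two main ideas. First, a long path with few violated edges has few labelings, so it is a cheap separator. We delete edges only where violations are dense, and each violation pays once rather than at every scale.

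Second, this decomposition depends on the assignment, so we cannot simply sum over decompositions. We show that it can be described by $O(\varepsilon W(x))$ bits on average. It follows that one fixed decomposition captures enough of $Z$. A recursion that alternates maximization and summation does at least as well as that decomposition.

### C. Outline

Section II gives background. Section III proves the decomposition theorem. Section IV presents and analyzes the algorithm. Section V derives implications and shows that the main hypotheses are needed. On a first reading, one may skip all of Section III except III-A.

## II. Preliminaries

Constants in $O(\cdot)$ depend only on the number of labels $k$ and the excluded minor $K_h$. We assume $n$ exceeds a suitable constant. We count exponentials and arithmetic on positive reals at unit cost. The values computed by our recursion involve no subtraction, so floating-point numbers of polynomial length, rounded in the safe direction, also suffice.

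### A. Graphs

The diameter of a subset of a graph $H$ is always measured in $H$.

**Lemma 1.** Let $H$ have Euler genus $O(1)$, and let $\Delta\ge1$ be an integer. In time polynomial in $|H|$ and $\Delta$ one can compute:

(a) a list of edge sets, called $\Delta$-*chops*, such that for every chop $C$ each component of $H-C$ has diameter less than $\Delta$, and a uniformly random chop contains an edge of a given ball of radius $\rho\ge1$ with probability $O(\rho/\Delta)$;

(b) a partition of $V(H)$ into *blocks* of diameter $O(\Delta)$, such that every set of diameter at most $\Delta$ meets $O(1)$ blocks.

*Proof.* The theorem of [12] provides a constant $t$ with the following property. Fix a period $q$ and offsets $a_1,\dots,a_t$. In round $i$, take a breadth-first layering of each current component, and delete the edges between layers $d$ and $d+1$ for all $d\equiv a_i \pmod q$. After $t$ rounds, every component has diameter $O(q)$.

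A ball of radius $\rho$ that is still intact is cut by at most $2\rho$ consecutive offsets. For (a), take $q=\Theta(\Delta)$ and all offsets. If $\Delta$ is too small for this, delete all edges.

For (b), take $q=4\Delta$ and offsets in $\{0,2\Delta\}$. The ball of radius $\Delta$ about any vertex $v$ survives one of these $2^t$ sequences. Classify $v$ by the first such sequence and by its component under that sequence. ∎

**Lemma 2.** Given a $K_h$-minor-free graph $G'$ on $n'$ vertices, one can find the following in polynomial time:

- sets $A\subseteq V_0\subseteq V(G')$ with $|A|=O(1)$;
- a graph $G_0$ drawn on a connected surface of Euler genus $O(1)$;
- $O(1)$ pairwise disjoint graphs, called *vortices*.

They satisfy these conditions.

(a) $G'[V_0\setminus A]$ is a spanning subgraph of the union of $G_0$ and the vortices.

(b) Each vortex meets $G_0$ in vertices $u_1,\dots,u_q$, which lie in this order on the boundary of a disc. The interiors of the discs avoid each other and $G_0$. The vortex has a path decomposition $L_1,\dots,L_q$ with $u_i\in L_i$ and $|L_i|=O(1)$.

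(c) Each component of $G'-V_0$ has at most $n'/2$ vertices. Its neighbors outside $A$, if any, lie in one $L_i$, or in one vertex, edge or facial triangle of $G_0$. Such a triangle contains no vortex disc.

This is the Robertson–Seymour structure theorem [20] in the form of [21, Theorem 4]. See [22], [23] for polynomial-time constructions. We take $V_0$ to be a bag whose removal leaves components of at most $n'/2$ vertices. A vortex inside a facial triangle has $O(1)$ vertices, and we move it into $A$.

### B. Markov random field

Let $G=(V,E)$ have $n$ vertices, and let $|\Sigma|=k$. For $x\in\Sigma^V$, put

$$\mathcal E(x)=\sum_{v}\phi_v(x_v)+\sum_{uv\in E}\psi_{uv}(x_u,x_v),\qquad \mu(x)=e^{-\mathcal E(x)}/Z .$$

The $\phi_v$ are arbitrary real functions. Each edge $e=uv$ has a weight $w_e\ge0$ and a *matching* $M_e$, that is, a partial bijection between the labels of $u$ and those of $v$. We require

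$$|\psi_e|\le w_e,\qquad \psi_e=0\text{ on }M_e .$$

The edge is *violated* by $x$ if $(x_u,x_v)\notin M_e$.

Every pair-wise MRF with finite potentials has this form. Shift each $\psi_e$ to have minimum zero, and choose any matching among its zeros.

## III. Graph decomposition

Fix $\tau\in(0,1]$ and an integer $K$ with $\log_2n\le K\le n^2$.

### A. Skeletons and plans

A *skeleton* is a loopless multigraph of size $O(n)$, drawn on a connected surface of Euler genus $O(1)$, with the following data.

- Each vertex has $O(1)$ labels.
- Each edge is *rigid* or *soft*. There is a set of $O(1)$ vertices from which every end of a rigid edge can be reached along at most two rigid edges.
- The soft edges are partitioned into triangles, called *cells*, each of which bounds a disc face.
- Each soft edge has a weight $w_e\in\{0\}\cup[\tau,\infty)$, a matching $M_e$, and an integer *price* $b_e\in[1,K]$. The prices satisfy $\sum_e2^{-b_e}=O(1)$.

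For a labeling $y$, let $\Lambda(y)$ be the sum of $w_eb_e$ over the violated soft edges.

The rigid edges form $O(1)$ components of diameter $O(1)$. Whenever we take a spanning forest of a graph containing them, we use a fixed rule that first includes a breadth-first tree of each rigid component. Every path in such a forest contains $O(1)$ vertices of rigid components.

**Lemma 3.** A path or cycle with $O(1)$ rigid edges has $2^{O(K)}$ labelings whose violated edges have total price $O(K)$. These can be listed in time $2^{O(K)}$.

*Proof.* At most $2^p\prod_e(1+2^{-b_e})=O(2^p)$ edge sets have price at most $p$, and each has at most $p$ edges. Across a soft edge that is not violated, one label determines the other. ∎

A *pattern* $(B,D,\mathcal Y)$ consists of a vertex set $B$, a set $D$ of soft edges, and a set $\mathcal Y$ of labelings of $B$. Its *bag* is $B\cup D$.

A *plan* consists of a set $F$ of soft edges, called *deleted*, and a tree of patterns with $D\subseteq F$, subject to two conditions.

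**(T1)** Each vertex, and each edge of $F$, occurs in the bags of a nonempty subtree.

**(T2)** The ends of each rigid edge share a bag. For each cell $f$ and each component $I$ of $f-F$, some bag contains the vertices of $I$ and all deleted edges of $f$ incident with them.

The plan *accepts* $y$ if $y|_B\in\mathcal Y$ for each of its patterns.

**Theorem 1.** Given a skeleton, one can list a family of patterns, with their sets $\mathcal Y$ written out, in time $2^{O(K+(\log n)/\tau)}$, such that the following holds. There are weights $p\ge0$ of total at most 1 on the plans made of listed patterns such that, for every labeling $y$,

$$\sum_{\text{plans accepting }y}p(\text{plan})\,e^{-2w(F)}\ \ge\ \exp\!\big(-C_0\Lambda(y)/K-n^{-3}\big).\tag{3}$$

The constant $C_0\ge1$ does not depend on $K$ or $\tau$.

The rest of this section proves Theorem 1. Only the list has to be computed.

### B. Messages and lengths

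We describe a protocol. A sender knows $y$ and shares with a receiver a random seed that is independent of $y$. She may also use private randomness. She sends a set $S$ of *items*, each a string of $O(\log n)$ bits. The seed and $S$ determine at most one plan, and the plan for her message accepts $y$. Writing $\Lambda=\Lambda(y)$, we will ensure that

$$\mathbb E\big[w(F)+|S|\log n\big]=O(\Lambda/K+n^{-4}).\tag{4}$$

This implies (3). Suppose there are at most $n^a$ possible items. Define $p$ by drawing the seed and including each item independently with probability $n^{-a-4}$. A given $S$ then has probability at least $\exp(-(a+4)|S|\log n-2n^{-4})$. The left side of (3) is at least the expectation, over the seed and the sender's message, of this probability times $e^{-2w(F)}$. Jensen's inequality now gives (3).

Let $w^*$ be the larger of $K\log n$ and the greatest weight of a violated edge. If $w^*>K\log n$, one item names that edge. This item contributes $\log n\le\Lambda/K$ to (4). Put

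$$\delta=\frac{w^*}{n^{10}},\quad \ell_e=\min\{\lfloor w_e/\delta\rfloor+1,\ n^{20}\},\quad r_0=\Big\lceil\frac{\log n}{\delta}\Big\rceil,\quad m=\frac\Lambda\delta+nK .$$

Call $e$ *capped* if $\ell_e=n^{20}$. Every other edge has $w_e\le\delta\ell_e$. Violated edges are not capped, and

$$\sum_{e\text{ violated}}\ell_eb_e=O(m),\qquad m/K=O(n^{11}).$$

Define the *cost* to be $r_0$ per further item, plus the total length of the deleted edges of positive weight. We have $\delta m/K=O(\Lambda/K+n^{-4})$. So it suffices to achieve **expected cost $O(m/K)$ without deleting a capped edge**.

Add $O(n)$ *filler* vertices and edges outside the cells, so that every face becomes a disc bounded by a cycle. To do so, first make all faces discs. Then place a ring of new vertices in each face that is not a cell, and join it to the corners of that face.

Filler vertices have one label. Filler edges are treated as soft, with weight 0, length 1, price $K$ and empty matching. The estimates above and Lemma 3 remain valid. Fillers are discarded from the final plan.

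Call the resulting graph $P$. Form $H$ from the dual of $P$ by removing the duals of rigid edges and subdividing each other dual edge $e$ into $\ell_e$ unit *segments*. Then $|H|=n^{O(1)}$. By the choice of $r_0$:

(∗) A cycle of $H$, or a path between two faces, of length less than $r_0$ crosses at most $(\log n)/\tau$ edges of positive weight.

### C. Reduction to the sphere

Suppose the genus is positive. Call a cycle *essential* if it is nonzero in homology mod 2. Cutting along an essential cycle and capping the holes gives a connected surface of smaller Euler genus.

Let $r$ be the length of a shortest essential cycle of $H$, which can be found in polynomial time [24]. We use $\lfloor r/2\rfloor$-chops. If $H$ has no essential cycle, we put $r=\infty$ and use only the empty chop.

For a chop $C$, let $N$ consist of the rigid edges and the edges with a segment in $C$. Every cycle of $H-C$ is a sum of closed walks of length less than $r$, so it is not essential.

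It follows that $N$ contains an essential cycle of $P$. Otherwise, a nontrivial cocycle of $P$ would vanish on all cycles of $N$. After adding a coboundary, it would vanish on $N$ itself, and its dual would contain an essential cycle of $H-C$. Hence some fundamental cycle $O_C$ of a spanning forest of $N$ is essential. Fix one.

Call $C$ *good* if the violated edges of $O_C$ have total price at most $K$. By Lemma 1 and Markov's inequality, a random chop fails to be good with probability $O(m/(Kr))$.

We now make some vertices and deleted edges *global*, meaning that they will belong to every bag.

*Case 1: $r<r_0$.* Take the shortest essential cycle of $H$. Delete the edges of weight zero that it crosses. Make these edges, and the ends of the other crossed edges, global. By (∗), we can allow all labelings of the global vertices. The cost is zero.

*Case 2: $r\ge r_0$ and some chop is good.* The seed supplies a random chop. If it is not good, one item names a good one. Make the vertices of $O_C$ global, allowing the labelings of violated price at most $K$. The expected cost is $r_0\cdot O(m/(Kr))=O(m/K)$.

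*Case 3: $r\ge r_0$ and no chop is good.* Then $r=O(m/K)$. One item announces this case. Delete the edges crossed by the shortest essential cycle of $H$, and make them global. None is capped, and the cost is $O(m/K)$.

Next we form a skeleton of smaller genus, discarding the fillers.

In Case 2, cut along $O_C$, replacing each of its vertices by two copies. A cell edge on $O_C$ stays with its cell, and a rigid edge on $O_C$ goes to either side. Only $O(1)$ vertices of rigid components are split, so the condition on rigid edges persists.

In Cases 1 and 3, the curve passes through a cell via two edges $uz,vz$. In that cell, replace $z$ by a new copy on the side of the curve containing $uv$. Doing this in every crossed cell makes the drawing avoid the curve, and we cut along the curve. In all cases, copies inherit their labels from $y$.

A plan for the new skeleton gives one for the old. Remove the copies from each pattern and project $\mathcal Y$ accordingly. Then add the global edges, and add the global vertices with their allowed labelings.

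Condition (T1) is clear. For (T2), a component $I$ of an old cell corresponds to part of a component of the new cell, and the same bag serves. The only exception is when $I$ contains a copied vertex $z$ that is not global. Then $I=\{z\}$ and both incident cell edges are global, so any bag containing $z$ serves.

Each step has $n^{O(1)}$ possible outcomes and multiplies $|\mathcal Y|$ by $2^{O(K+(\log n)/\tau)}$. After $O(1)$ steps, $P$ is drawn on the sphere.

### D. Choosing edges to delete

Choose an integer constant $c$ such that, for every $r$, Lemma 1(b) gives blocks of diameter at most $cr$, with every set of diameter at most $10r$ meeting at most $c$ blocks.

Put $r_j=(10c)^jr_0$, and let $J\ge1$ be least with $r_J>|V(H)|$. For $0\le j\le J+1$, let $\Pi_j$ be the partition at scale $r_j$. Fix a *center* in every block.

For $X\in\Pi_j$, let $X^+$ be the subgraph of $H$ induced by the vertices within distance $2r_j$ of $X$. It has diameter at most $r_{j+1}$. A set of diameter at most $6r_j$ meets $X^+$ for at most $c$ blocks $X\in\Pi_j$.

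The sender performs three steps.

**Step 1: tokens.** For each segment of each violated edge $e$, put a *leaf token* of mass $b_e$ at one end of the segment. Then run rounds $j=0,\dots,J+1$. In round $j$, for each block of $\Pi_j$ whose tokens have total mass at least $2Kr_j$, replace those tokens by a *parent* of level $j$. The parent has mass $Kr_j$ and sits at the center of the block.

A merge in round $j$ reduces the total mass by at least $Kr_j$. Therefore

$$\sum_{\text{non-leaf tokens }o}r_{\mathrm{level}(o)}=O(m/K).\tag{5}$$

The *segments of a token* are those of its descendant leaves. For a token of level $i$, they lie within distance $3cr_i$ of its position.

**Step 2: chops.** Let $X\in\Pi_j$ with $1\le j\le J$. A token is *relevant* to $X$ if it is present after round $j+1$ and has a segment in $X^+$.

*Claim 1.* The tokens relevant to $X$ have total mass $O(Kr_j)$.

*Proof.* After round $j$, the tokens with a segment in $X^+$ occupy a set of diameter at most $(7c+4)r_j\le10r_{j+1}$. This set meets at most $c$ blocks of $\Pi_{j+1}$. After round $j+1$, the relevant tokens lie in those same blocks, and each block has mass less than $2Kr_{j+1}$. ∎

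Hence only $O(1)$ relevant tokens have level $j$ or $j+1$. Call the other relevant tokens *small*, and let $m_X$ be their total mass. The segments of a small token form a set of diameter at most $r_j$. Therefore $\sum_{X\in\Pi_j}m_X=O(m)$.

An $r_{j-1}$-chop *hits* a token if it contains one of the token's segments in $X^+$. Its *load* is a sum over the small tokens it hits: a leaf on edge $e$ contributes $b_e/K$, and any other token contributes 1.

A random chop hits a leaf with probability $O(1/r_j)$, and a token of level $i$ with probability $O(r_i/r_j)$. Its expected load is therefore $O(m_X/(Kr_j))=O(1)$. Choose a constant $\theta$ so large that the load exceeds $\theta$ with probability at most $1/2$. This probability is also $O(m_X/(Kr_j))$.

The seed supplies a random chop for $X$. If its load exceeds $\theta$, the sender draws a uniformly random chop of load at most $\theta$, and one item names it together with $X$. Call the final chop $C_X$, and let $N_X$ be its set of segments in $X^+$. The chop $C_X$ is uniform among those of load at most $\theta$, so hitting probabilities at most double.

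**Step 3: anchors.** Let $X\in\Pi_j$ with $1\le j\le J$. Let $P_X\subseteq P$ consist of all rigid edges and all edges with a segment in $X^+\cap N_{X'}$, where either $X'=X$, or $j<J$ and $X'\in\Pi_{j+1}$. Only $O(1)$ blocks $X'$ contribute. Let $\Phi_X$ be a spanning forest of $P_X$.

For each violated edge $e$ of $P_X$, fix one such segment, its *witness*, together with the corresponding $X'$. The *token of $e$* is the token relevant to $X'$ that owns the witness. Call $e$ *plain* if this token is a leaf, and *attached* otherwise. The load bound and Claim 1 give:

(∗∗) The plain edges of $P_X$ have total price $O(K)$, and the attached edges have $O(1)$ distinct tokens.

Root each tree of $\Phi_X$. Let $d(e)$ be the total price of the attached edges strictly above $e$, and choose a uniformly random residue mod $K$. An attached forest edge is an *anchor* if $\{d(e)+1,\dots,d(e)+b_e\}$ contains that residue. This happens with probability $b_e/K$.

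A forest path consists of two monotone parts. If it has no anchor, each part has attached price less than $K$. By (∗∗), its violated price is then at most $C_1K$, for a constant $C_1$.

The *link* of a token is a fixed shortest path from its position to that of its parent. For each anchor, the sender *buys* all links from the leaf of its witness up to its token. One item names each anchor together with its block $X$, and one item names each bought link.

**Lemma 4.** The expected value of $r_0$ times the number of items in Steps 2 and 3, plus the number of bought segments, is $O(m/K)$. No capped edge has all its segments bought.

*Proof.* The expected number of items in Step 2 is $\sum_jO(m/(Kr_j))=O(m/(Kr_0))$.

A segment lies in $O(1)$ graphs $X^+$ per level, and it lies in a given $N_X$ of level $j$ with probability $O(1/r_j)$. So the expected number of anchors obeys the same bound.

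Consider the link of a token $o$ whose parent has level $i$. Including its item, it costs $O(r_i)$. It is bought only if a segment of $o$ is the witness of an anchor and lies in some $N_{X'}$ of level $j\ge i-1$. There are three cases.

- *The token $o$ is a leaf on edge $e$.* The probability is $\sum_{j\ge i-1}O(b_e/(Kr_j))=O(b_e/(Kr_i))$. The expected cost is $O(b_e/K)$.
- *The token $o$ has level $i'=i-1$.* The cost is $O(r_{i'})$ in any event.
- *The token $o$ has level $i'<i-1$.* Its segments meet $O(1)$ graphs $X'^+$ at each level $j\ge i-1$. The probability is $\sum_{j\ge i-1}O(r_{i'}/r_j)=O(r_{i'}/r_i)$. The expected cost is $O(r_{i'})$.

Summing over the leaves, and using (5) for the other tokens, gives $O(m/K)$.

By (5), every link lies within distance $O(m/K)=O(n^{11})$ of a violated segment. It therefore misses the middle of every capped edge. ∎

### E. Connecting three sets

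Let $\Gamma$ be the barycentric subdivision of $P$. It is a triangulation of the sphere. Its *nodes* are the vertices, edges and faces of $P$, and adjacency is incidence.

A *route* is obtained as follows. Start at any vertex of $H$. For some increasing sequence of levels, move at each level along the fixed shortest path to the center of the current block. Extract, by a fixed rule, a simple path with the same ends. Its portion from its first face to its last is a path of $\Gamma$, and this portion is the route. There are at most $|V(H)|\,2^{J+2}=n^{O(1)}$ routes.

A *piece* is a path of $\Gamma$ of one of four types:

(a) a path with at most two nodes;

(b) a subpath of a path in some $\Phi_X$ that has no rigid edge and no anchor of $\Phi_X$;

(c) a subpath of a route whose segments are all bought;

(d) a subpath of a fixed shortest path of $H$ between two faces at distance less than $r_0$.

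The receiver knows which paths are pieces. Subpaths of pieces are pieces.

Two nodes are *$s$-close* if they are joined by a walk made of at most $s$ pieces. They are *$s$-close in $R$* if that walk stays in $R$. An edge set of $P$ is *admissible* if, in each component of the graph it forms, any two vertex or edge nodes are $s$-close. Subsets of admissible sets are admissible.

*Claim 2.* For a suitable constant $s\ge5$, every $P_X$ is admissible.

*Proof.* The links bought for an anchor join it, by at most four pieces, to the node of $\Gamma$ containing the position of its token. So anchors with the same token are 8-close.

Follow a path in $\Phi_X$. On reaching an anchor, jump to the last anchor on the path with the same token. By (∗∗), there are $O(1)$ jumps. The stretches between them have no anchors and $O(1)$ rigid edges, so they consist of $O(1)$ pieces. Finally, every edge node is adjacent to its ends. ∎

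**Lemma 5.** Let $T_1,T_2,T_3,R$ be disjoint, connected, pairwise adjacent node sets of $\Gamma$, with every neighbor of $R$ in $T_1\cup T_2\cup T_3$. Then $R$ contains a connected union of $O(1)$ pieces that is adjacent to all three $T_i$.

*Proof.* It suffices to find a node that is $(2s+1)$-close in $R$ to a neighbor of each $T_i$. Suppose there is none. Let $A_i$ be the set of nodes that are $s$-close in $R$ to a neighbor of $T_i$.

*Part 1: some component $\Omega$ of $R\setminus(A_1\cup A_2\cup A_3)$ has a neighbor in each $A_i$.*

Suppose not. The set $\Gamma\setminus R$ is connected, so we can extend $T_1,T_2,T_3$ to a partition of it into three connected color classes. Give each node of $\bigcup A_i$ a color $i$ such that it lies in $A_i$. Give each remaining component the color of one of its neighbors.

No triangle meeting $R$ has three colors. If it meets a remaining component, this follows from our supposition. Otherwise, a three-colored triangle would contain a node that is $(s+1)$-close in $R$ to neighbors of all three $T_i$.

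At most one triangle outside $R$ has three colors. If there were two, placing a new node in each would give a $K_{3,3}$ minor in a planar graph: the two new nodes and $R$ against the three color classes.

Counting edges with end colors $\{1,2\}$ shows that the number of three-colored triangles is even, so it is zero. Thus every triangle, and hence every cycle, has an even number of such edges. But there is a cycle through $T_1,T_2,T_3$ with exactly one. This contradiction proves Part 1. Fix such an $\Omega$.

*Part 2: each admissible set selects a face.*

Let $Q$ be connected and admissible, viewed as a set of nodes. The components of $\Gamma-Q$ correspond to the faces of $Q$. If $Q$ avoids $\Omega$, let $\beta(Q)$ be the component containing $\Omega$.

Suppose instead that $Q$ contains a node $z\in\Omega$. No walk of $s$ pieces from $z$ leaves $R$, since $z$ lies in no $A_i$. So $Q\subseteq R$, and all its nodes are $s$-close in $R$ to $z$. In this case, let $\beta(Q)$ be the component containing $\Gamma\setminus R$.

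This component also meets $\Omega$. Otherwise, for each $i$, the walk from $\Omega$ to a neighbor in $A_i$ and on to $T_i$ would meet $Q$. Then $z$ would be $(2s+1)$-close in $R$ to neighbors of all three $T_i$.

Consequently, any two sets $\beta(Q),\beta(Q')$ share a node, and hence share a face of $P$. From now on we regard them as sets of faces of $P$.

For an admissible set $N$, let $\beta(N)$ be the intersection of $\beta(Q)$ over its components $Q$. For $N=\emptyset$, take all faces.

The incidence graph between the components and the faces of a plane graph is a tree, and each $\beta(Q)$ is a branch of this tree at $Q$. By the Helly property of subtrees, these branches have a common node. That node is a face of $N$, and it is unique because any two faces are separated by a component. So $\beta(N)$ is exactly one face of $N$.

Pairwise intersection also gives

$$N\subseteq N'\ \Longrightarrow\ \beta(N')\subseteq\beta(N)\tag{6}$$

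for admissible $N'$. Let $\partial Y$ denote the edges with exactly one incident face in $Y$. If $Y=\beta(N)$, then $\partial Y\subseteq N$, and (6) gives $\beta(\partial Y)=Y$.

*Part 3: descent through the scales.*

For $j=J,\dots,0$ we find a set $Y_j$, selected by an admissible set, with two properties:

- $Y_j$ is the set of faces in some $\hat Y_j\subseteq V(H)$ of diameter less than $r_j$;
- each soft edge of $\partial Y_j$ has a segment that has an end in $\hat Y_j$ and lies in some $N_{X'}$ with $X'\in\Pi_{j+1}$.

Start with the face $Y_J$ selected by the rigid edges. Here $\hat Y_J$ is a component of $H$, and $\partial Y_J$ has no soft edge.

Given $Y_j$ with $j\ge1$, choose $X\in\Pi_j$ meeting it. Then $\partial Y_j\subseteq P_X$. Let $N\subseteq P_X$ consist of the rigid edges and the edges with a segment in $N_X$, and put $Y_{j-1}=\beta(N)$. By (6), both $Y_j$ and $Y_{j-1}$ contain $\beta(P_X)$, so they share a face.

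Let $\hat Y_{j-1}$ be the component of that face in $H-C_X$. Its diameter is less than $r_{j-1}$, so it lies in $X^+$ together with its incident segments. It is therefore also a component of $H-N_X$. Both properties follow.

Finally, let $N$ consist of all edges incident with faces of $Y_0$. Pieces of type (d) make $N$ admissible. Since $N\supseteq\partial Y_0$, the set $\beta(N)$ is a single face $f$ of $P$.

Then $\beta(\partial f)$ is the single node $f$, so either $\Gamma\setminus R=\{f\}$ or $\Omega=\{f\}$. The first is impossible because $\Gamma\setminus R$ contains all three $T_i$. The second makes $f$ $(s+1)$-close in $R$ to neighbors of all three $T_i$. This contradiction completes the proof of Lemma 5. ∎

### F. The plan

The receiver partitions $\Gamma$ into connected *parts*, each a union of $O(1)$ pieces. He maintains that each component $R$ of unassigned nodes is adjacent to at most three parts, and that these are pairwise adjacent. By a fixed rule, he chooses a new part $T\subseteq R$ adjacent to all of them.

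- With three adjacent parts, Lemma 5 provides $T$.
- With two adjacent parts $T_1,T_2$, a single node suffices. Otherwise, every triangle would have an even number of edges between $R$ and $T_1$, whereas some cycle through $R,T_1,T_2$ has exactly one.
- With fewer adjacent parts, a single node clearly suffices.

Since $\Gamma$ has no $K_5$ minor, the invariant persists.

Give each step the bag formed by $T$ and the parts adjacent to $R$. These bags form a tree decomposition of $\Gamma$ along the recursion tree. Each triangle lies in the bag of the step that assigns its last node.

Let $F$ consist of the edges on the chosen pieces of type (c), and the edges of weight zero on the chosen pieces of type (d). Lemma 4 gives the required bound on the cost.

Enlarge each part $T$, in every bag containing it, by adding:

- both ends of every edge in $T\setminus F$;
- all vertices and edges of each cell whose face node lies in $T$, unless two edges of that cell lie in $T\cap F$.

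Only neighbors of $T$ are added, so we still have a tree decomposition. Let $B$ be the set of vertices in a bag, and $D$ its set of edges from $F$. Then (T1) holds, and so does the condition on rigid edges in (T2).

Now consider a cell $f$ whose face node lies in $T$. If its vertices and edges were added, (T2) holds for it. Otherwise, two of its edges, $uz$ and $vz$, lie in $T\cap F$, and so they lie in every bag containing the node $f$.

- A bag containing $f$ and $z$ serves the component $\{z\}$.
- If $uv\notin F$, a bag containing $T$ and the part of $uv$ serves $\{u,v\}$.
- If $uv\in F$, bags containing the triangles $(f,uv,u)$ and $(f,uv,v)$ serve $\{u\}$ and $\{v\}$.

Each piece of type (b) in a bag spans a path of $P$. Let $\mathcal Y$ contain the labelings of $B$ under which each such path has violated price at most $C_1K$. By Step 3, the plan accepts $y$.

By (∗), $B$ has $O((\log n)/\tau)$ vertices outside these paths, and the enlargement adds $O((\log n)/\tau)$ edges. Lemma 3 therefore gives $|\mathcal Y|=2^{O(K+(\log n)/\tau)}$.

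A forest $\Phi_X$ is specified by $X$ and $O(1)$ chops. So all possible pieces come from a computable list of $n^{O(1)}$ paths that does not depend on $y$. A pattern is specified by $O(1)$ such paths, their types, their grouping into parts, and one bit per added edge recording whether it is deleted.

We enumerate these choices for every value of $w^*$ and every outcome of Section III-C. This completes the proof of Theorem 1. ∎

## IV. Approximate $\log Z$

Until Section IV-D, assume that all weights are at least $\tau$. We may assume $\varepsilon,\tau\ge1/n$, since otherwise exhaustive summation is fast enough. Put

$$K=\lceil18C_0\log_2(2n)/\varepsilon\rceil .$$

The algorithm recurses on subgraphs with modified node potentials. The values of $n$ and $K$ stay fixed throughout.

### A. Building a skeleton

Let $G'$ be a connected instance on $n'$ vertices, and apply Lemma 2. Fix a labeling of $A$, and absorb the edges at $A$ into node potentials and a constant. The skeleton contains the vertices of $G_0$, together with the following.

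*Vortices.* In each vortex disc, draw a hub with one label and vertices $s_1,\dots,s_q$. A label of $s_i$ is a labeling of $L_i$. Join $s_i$ by rigid edges to the hub, to $u_i$, and to $s_{i+1}$ if $i<q$. A rigid edge requires its ends to agree on shared variables. Components of $G'-V_0$ that attach to $L_i$ are assigned to $s_i$.

*Cells.* Assign each other component of $G'-V_0$ to the vertex, edge or facial triangle to which it attaches. If it has no neighbor outside $A$, assign it to the empty set. Assign each edge of $G'$ in $G_0$ to itself.

For each place that receives something, draw one cell there, adding one-label dummy vertices to make it a triangle. There are $O(n')$ cells, because minor-excluded graphs are sparse.

For a cell $f$, let $G_f$ consist of its three vertices, everything assigned to it, and the edges joining the assigned components to those three vertices. Let $n_f$ be the number of vertices in the assigned components. Give the three edges of $f$ the price

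$$b_f=\big\lceil\log_2\big(2n'/\max(n_f,1)\big)\big\rceil .$$

Then $\sum_f2^{-b_f}=O(1)$.

Give the cell edge $uv$ the weight $\lambda_{uv}$ of a minimum $u$–$v$ cut in $G_f$. This weight is zero or at least $\tau$.

To define its matching, decompose a maximum $u$–$v$ flow into paths. Composing the matchings along a path gives a partial bijection. Put $(a,b)$ in $M_{uv}$ if the paths that send $a$ to $b$ carry more than $\lambda_{uv}/2$. This defines a matching.

If $x$ violates $M_{uv}$, then paths carrying at least $\lambda_{uv}/2$ each contain a violated edge. So the violated weight $W_f(x)$ in $G_f$ is at least $\lambda_{uv}/2$. For the skeleton labeling $y(x)$ induced by $x$, this gives

$$\Lambda(y(x))\le6\sum_fb_fW_f(x).\tag{7}$$

Partition $V(G_f)$ into three sets $U_u\ni u$, one for each cell vertex, as follows. Take a lightest cut that separates some two cell vertices. It isolates one of them. Split the other side by a minimum cut between the remaining two. The edges between $U_u$ and $U_v$ then weigh at most $\lambda_{uv}$.

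*The auxiliary graph.* Its nodes are the skeleton vertices, the soft edges, and one *corner* $(f,u)$ for each vertex $u$ of each cell $f$. The ends of a rigid edge are adjacent. The corner $(f,u)$ is adjacent to $u$ and to the two edges of $f$ at $u$.

The corner $(f,u)$ *owns* the variables $U_u\setminus\{u\}$ and the edges of $G_f$ inside $U_u$. The soft edge $uv$ owns the edges of $G_f$ between $U_u$ and $U_v$. We use the following factors.

- A vertex $v$ of $G_0$ has factor $e^{-\phi_v(x_v)}$. Hubs and dummies have factor 1.
- The vertex $s_i$ collects the Gibbs factors of the vortex edges, and of the vortex vertices outside $G_0$, that first appear in $L_i$. Its factor is their product, times the recursive estimates for its assigned components given its label.
- A rigid edge has factor 1 if its ends agree, and 0 otherwise.
- A deleted soft edge has factor $\prod e^{-w_e}$, taken over the edges it owns. This lies between $e^{-2\lambda_{uv}}$ times their true Gibbs factor and that factor itself.

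### B. Algorithm

A *state* $(R,\sigma)$ consists of a connected set $R$ in the auxiliary graph and a labeling $\sigma$ of the skeleton vertices in its neighborhood $N(R)$.

---

**Estimate**$(G')$

1. If $G'$ is empty, return 1. If it is disconnected, return the product of the estimates of its components.
2. For each labeling of $A$, build the skeleton and list its patterns by Theorem 1. Multiply the absorbed constant by $\mathrm{Val}(R,\emptyset)$ for every component $R$ of the auxiliary graph.
3. Return the sum of these products over the labelings of $A$.

**Val**$(R,\sigma)$ is the largest of the following values, or 0 if there are none.

1. If $R$ contains no skeleton vertex, take the recursive estimate for the variables and edges owned by $R$, given $\sigma$.
2. For each listed pattern $(B,D,\mathcal Y)$ whose bag contains $N(R)$ and meets $R$, take
$$\sum_z g(z)\prod_{R'}\mathrm{Val}\big(R',(\sigma\cup z)|_{N(R')}\big).$$
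Here $z$ ranges over the *distinct* restrictions to $B\cap R$ of the members of $\mathcal Y$ that agree with $\sigma$. The set $R'$ ranges over the components of $R\setminus(B\cup D)$. The number $g(z)$ is the product of the factors of $B\cap R$, of $D\cap R$, and of the rigid edges whose second end has just been labeled.

---

All values are memoized. Corners never belong to a bag. So in the first option, $R$ consists of corners of one cell and undeleted edges between them, and $\sigma$ labels the vertices at those corners. The recursive instance is therefore well defined.

### C. Analysis: weights bounded below

**Theorem 2.** Fix $h$ and $k$. Let an MRF as in Section II-B be given on a $K_h$-minor-free graph, with all $w_e\ge\tau$, and let $\varepsilon,\tau\in(0,1]$. In deterministic time $n^{O(1/\varepsilon+1/\tau)}$ one can compute bounds satisfying (1).

Within the same time bound one can sample from, and compute any marginal probability of, a distribution $\nu$ satisfying

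$$\nu(x)\le e^{\varepsilon\langle W\rangle+1/n}\mu(x)\quad\text{for all }x .$$

*Proof.* *Running time.* Apart from the initial states, each $R$ is a component left by removing a listed bag, and $\sigma$ is a restriction of a listed labeling. So one call takes time $n^{O(1/\varepsilon+1/\tau)}$, excluding its recursive calls.

Each vertex of $G'-V_0$ occurs in $O(1)$ recursive instances. Component sizes halve at each level, so there are $n^{O(1)}$ calls in all.

*The estimate is at most $Z$.* Fix the maximizing choices and expand all sums and products. Distinct terms of a sum label some vertex differently. The rigid edges remove all labelings that do not come from an assignment.

Hence each assignment $x$ contributes at most one term. That term is $e^{-\mathcal E(x)}$ with some potentials $\psi_e$ replaced by $w_e\ge\psi_e$, so it is at most $e^{-\mathcal E(x)}$.

*The estimate is large.* Put $\alpha(n')=18C_0\log_2(2n')/K$. We prove by induction that, for connected $G'$,

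$$\mathbf{Estimate}(G')\ge e^{-n'/n^3}\,Z_{G'}(\alpha(n')).\tag{8}$$

Fix a labeling of $A$ and a plan made of listed patterns. Remove the skeleton vertices and $F$ from the auxiliary graph, and call the remaining components *remnants*. Define the *value of the plan* as a sum over the labelings it accepts. Each term is the product of the factors of all vertices, rigid edges and edges of $F$, and of the recursive estimates of all remnants.

*Claim 3.* The product of the values $\mathrm{Val}(R,\emptyset)$ is at least the value of the plan.

*Proof.* By (T2), the neighborhood of each remnant lies in a bag. Attach to that bag a leaf containing the remnant and its neighborhood. By (T1), this gives a tree decomposition of the auxiliary graph.

Consider a state such that $N(R)$ lies in an original bag. If $R$ contains no skeleton vertex and no edge of $F$, then it is a remnant, and we use the first option.

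Otherwise, the bags meeting $R$ form a subtree that contains an original bag. Take the bag of this subtree nearest to the one containing $N(R)$. It is original, it meets $R$, and it contains $N(R)$. Use its pattern in the second option.

The sum in that option includes the restriction of every accepted labeling that agrees with $\sigma$. Each new state again has its neighborhood in an original bag. Induction on $|R|$ proves the claim. ∎

For an edge $e$ with both ends in a component of $G'-V_0$ of size $n_c$, put $\alpha_e=\alpha(n_c)$. For all other edges, put $\alpha_e=0$.

Under a fixed plan, the recursive instances are disjoint and have at most $n'-1$ vertices in total. By the induction hypothesis, the value of the plan, times the absorbed constant, is at least

$$\sum_{x:\ y(x)\text{ accepted}}\exp\Big(-\mathcal E(x)-2w(F)-\sum_{e\text{ violated}}\alpha_ew_e-\frac{n'-1}{n^3}\Big),$$

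where $x$ extends the fixed labeling of $A$.

By Claim 3, the algorithm's value is at least the $p$-weighted sum of these expressions. Apply (3) and (7) to each $x$. The additive term becomes $n'/n^3$. The coefficient of a violated edge of $G_f$ becomes $\alpha_e+6C_0b_f/K$, and other edges keep the coefficient $\alpha_e\le\alpha(n')$.

If $e\in G_f$ lies in a component of size $n_c$, then $n_c\le\min(n_f,n'/2)$, so $b_f\le3\log_2(n'/n_c)$. If it does not, then $\alpha_e=0$ and $b_f\le2\log_2(2n')$. In both cases the coefficient is at most $\alpha(n')$. Summing over the labelings of $A$ proves (8).

*Conclusion.* Since $\alpha(n)\le\varepsilon$, we have

$$e^{-n^{-2}}Z(\varepsilon)\le\mathbf{Estimate}(G)\le Z.\tag{9}$$

Take this estimate as $\hat Z_{\rm LB}$. For $\hat Z_{\rm UB}$, run the algorithm on the energy $\mathcal E-\varepsilon W$, with weights $2w_e$ and accuracy $\varepsilon/2$, and multiply the result by $e^{n^{-2}}$.

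Let $\nu(x)$ be the term of $x$ in the expansion of $\hat Z_{\rm LB}$, divided by $\hat Z_{\rm LB}$. Then $\nu(x)\le\mu(x)Z/\hat Z_{\rm LB}$, and (2) gives the stated bound.

With the maximizing choices fixed, the computation consists only of sums and of products over disjoint sets of variables. We sample from $\nu$ by a top-down pass. We compute a marginal by setting the factors of the excluded labels to zero and evaluating again. This completes the proof of Theorem 2. ∎

### D. Analysis: arbitrary weights

**Theorem 3.** Fix $h$ and $k$. Let an MRF as in Section II-B be given on a $K_h$-minor-free graph, and let $\varepsilon\in(0,1]$. In time $n^{O(1/\varepsilon)}$, a randomized algorithm computes bounds that satisfy (1) with probability at least $1-2^{-n}$.

*Proof.* Keep each edge independently with probability $p_e=\min(1,w_e/\varepsilon)$. Divide the potential and the weight of each kept edge by $p_e$. All remaining weights are at least $\varepsilon$.

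Let $\tilde Z(t)$ be the partition functions of this random model, and let $L$ be the logarithm of its estimate. By (9),

$$\log\tilde Z(\varepsilon)-n^{-2}\le L\le\log\tilde Z(0).$$

The sampled energy and violated weight are unbiased for every assignment. Convexity of the log-partition function therefore gives $\mathbb E\log\tilde Z(\varepsilon)\ge\log Z(\varepsilon)$.

For an edge with $0<p_e<1$, we have $|\psi_e/p_e|\le\varepsilon\le1$. Hence

$$1-p_e+p_ee^{-\psi_e/p_e}\le\exp\big(-\psi_e+\psi_e^2/p_e\big)\le\exp\big(-\psi_e+\varepsilon|\psi_e|\big).$$

Since $\psi_e$ vanishes unless $e$ is violated, $\mathbb E\log\tilde Z(0)\le\log\mathbb E\tilde Z(0)\le\log Z(-\varepsilon)$.

Each of $\log\tilde Z(0)$ and $\log\tilde Z(\varepsilon)$ ranges over an interval of length $O(n^2)$. Apply Hoeffding's inequality to both. The mean of $n^{10}$ independent copies of $L$ then lies in

$$\big[\log Z(\varepsilon)-2n^{-2},\ \log Z(-\varepsilon)+n^{-2}\big]$$

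with probability $1-e^{-\Omega(n^2)}$.

Apply this to the energies $\mathcal E+\frac\varepsilon2W$ and $\mathcal E-\frac\varepsilon2W$, with weights $2w_e$ and accuracy $\varepsilon/4$. Subtract $n^{-2}$ from the first result to obtain $\log\hat Z_{\rm LB}$. Add $2n^{-2}$ to the second to obtain $\log\hat Z_{\rm UB}$. ∎

## V. Implications

### A. Potts models and spin glasses

Suppose that $\psi_e=w_e$ on every violated pair of labels. This covers ferromagnetic Potts models. After a known shift of the energy, it also covers Ising models with couplings $J_e$ of either sign, with $w_e=2|J_e|$.

**Corollary 1.** For such models, under the hypotheses of Theorem 2 or of Theorem 3 (and then with its success probability), the following hold.

(a) Up to a factor $e^{1/n}$, the number $\hat Z_{\rm LB}$ is the exact partition function of the model with the same fields and with all $w_e$ multiplied by a common factor in $[1,1+\varepsilon]$.

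(b) Normalize the fields so that $\sum_ae^{-\phi_v(a)}\le1$ for all $v$. Then the free energy $\mathcal F=-\log Z$ satisfies
$$\mathcal F\le-\log\hat Z_{\rm LB}\le(1+\varepsilon)\mathcal F+1/n .$$

*Proof.* Here $Z(t)$ is the partition function with all $w_e$ multiplied by $1+t$. So (a) follows from (1) and continuity. For (b), we have $1\ge Z(-1)=Z\langle e^W\rangle\ge Ze^{\langle W\rangle}$. Thus $\langle W\rangle\le\mathcal F$, and (2) applies. ∎

### B. The hypotheses are needed

Take such a model with nonnegative integer potentials and minimum energy $\mathrm{OPT}$. Multiply its energy by $\gamma=(n\log k+1)/\varepsilon$. Then (1) gives

$$\mathrm{OPT}-\varepsilon\le-\gamma^{-1}\log\hat Z_{\rm LB}\le(1+\varepsilon)\mathrm{OPT}+\varepsilon .$$

Unless P = NP, Theorem 2 therefore cannot be extended in any of the following ways.

1. **To all graphs.** Three-terminal cut is APX-hard [25]. So among minor-closed classes, the theorem covers exactly those for which it can hold for every fixed $k$.
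2. **To time polynomial in $1/\varepsilon$.** The planar Ising ground state in a field is NP-hard, even with bounded integer potentials [26].
3. **To arbitrary relations in place of matchings.** The relation "unequal" on three labels would decide planar 3-colorability [27].

## VI. Conclusion

On minor-excluded graphs with a fixed number of labels, the log-partition function can be approximated with an error governed by the interactions that are actually violated. When the weights are bounded below, the bounds are certified and come with an explicit approximating distribution.

Three questions remain open. Can Theorem 3 be derandomized? Can the running time be reduced to $f(\varepsilon,\tau)\,n^{O(1)}$? Can the number of labels be allowed to grow with $n$?
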